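# Steepest Descent with Curvature: Global Existence by a Length Estimate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\Phi$ be a $\mathscr C^2$ function on a real Hilbert space, bounded from below and with locally Lipschitz Hessian. Let $\Omega$ be a connected component of its set of noncritical points, on which $\langle\nabla^2\Phi\,\nabla\Phi,\nabla\Phi\rangle>0$. Alvarez and Cabot proved that the system

$$\text{(SDC)}\quad \dot x+\frac{|\nabla\Phi(x)|^2}{\langle\nabla^2\Phi(x)\nabla\Phi(x),\nabla\Phi(x)\rangle}\,\nabla\Phi(x)=0$$

has a unique global solution from every point of $\Omega$, along which the gradient norm decays exactly like $e^{-t}$. We give a short proof under the same hypotheses. It rests on the Cauchy-Lipschitz theorem and one length estimate, and it needs no auxiliary flow, no change of time, and no distinction of cases. The same estimate gives the lifespan and the decay law for the power-law and pure curvature variants of (SDC).

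**Key Words.** Gradient-like systems, global existence, curves of finite length, decay rates.

## 1. Introduction

Throughout, $H$ is a real Hilbert space with scalar product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|$. The function $\Phi:H\to\mathbb R$ is of class $\mathscr C^2$, is bounded from below, and has a locally Lipschitz Hessian. We write

$$q(x):=\langle\nabla^2\Phi(x)\nabla\Phi(x),\nabla\Phi(x)\rangle .$$

Alvarez and Cabot (Ref. 1) introduced the system

$$\text{(SDC)}\quad \dot x+\lambda(x)\nabla\Phi(x)=0,\qquad \lambda(x):=|\nabla\Phi(x)|^2/q(x).$$

Their main result (Ref. 1, Theorem 3.1) concerns a connected component $\Omega$ of $H\setminus\nabla\Phi^{-1}(0)$ on which $q>0$. From each $x_0\in\Omega$, there is a unique solution on $[0,+\infty)$; it stays in $\Omega$ and satisfies

$$|\nabla\Phi(x(t))|=|\nabla\Phi(x_0)|e^{-t}. \tag{1}$$

Formula (1) follows from one differentiation, so the substance of the theorem is global existence. The stepsize $\lambda$ may be unbounded, and no convexity, coercivity, or compactness is assumed. In infinite dimension, even a bounded solution of a smooth differential equation may have a finite lifespan (Ref. 2).

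The proof in Ref. 1, the only one that we know in this generality, goes through the steepest descent system

$$\text{(SD)}\quad \dot y+\nabla\Phi(y)=0.$$

It takes as known that $y$ is global and that $\nabla\Phi(y(s))\to0$. It then constructs a change of time between the two systems and argues separately according to whether the new time has a bounded range.

We work on (SDC) alone. Along a descent curve, each unit of length lowers $\Phi$ at the rate $|\nabla\Phi|$. By (1), this rate has a positive lower bound on every bounded time interval. Since $\Phi$ can drop only by a finite amount, a solution with a finite lifespan would have finite length. It would converge to a noncritical point, from which it could be continued.

The ingredients are not new. The computation giving (1) is that of Ref. 1. Bounding the length of a gradient curve by the decrease of the function is a classical device of Palais (Ref. 3) and Łojasiewicz (Ref. 4). Our contribution is to notice that (1) supplies exactly the lower bound that this device needs, so that (SD) can be dispensed with.

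Related flows have been studied in $\mathbb R^n$. Romero and Benosman (Ref. 5) obtain exact settling times for a family containing the systems $(\mathrm{SDC})_\alpha$ of Section 3.2 with $1\le\alpha<2$, under strong convexity near a stationary point. Mudrik, Kaminer, Kragelund, and Clark (Ref. 6) design flows from a prescribed decay law for the gradient norm. In Ref. 7, the same authors use a length computation to obtain the limit of another rescaled gradient flow at a nondegenerate minimum; there, global existence comes from compact sublevel sets.

Section 2 fixes the setting, and Section 3.1 contains the whole proof of the main theorem. Section 3.2 treats the variants of (SDC), and Section 3.3 recovers the relation with (SD) as a consequence. The nonautonomous system of Ref. 1, Section 4, is not considered.

## 2. Preliminaries

**2.1. Hypotheses.** The following assumptions, those of Ref. 1, Theorem 3.1, are in force from now on.

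**(H1)** $\Phi:H\to\mathbb R$ is of class $\mathscr C^2$ and bounded from below, and $\nabla\Phi$, $\nabla^2\Phi$ are locally Lipschitz continuous.

**(H2)** $\Omega$ is a nonempty connected component of $H\setminus\nabla\Phi^{-1}(0)$, and $q>0$ on $\Omega$.

Being a component of an open subset of $H$, the set $\Omega$ is open and is relatively closed in that subset. Thus,

$$z\in\overline\Omega\ \text{ and }\ \nabla\Phi(z)\ne0\quad\Longrightarrow\quad z\in\Omega. \tag{2}$$

A solution of (SDC), or of one of its variants, is a differentiable curve along which the denominator $q$ does not vanish and the equation holds. Such a curve avoids the critical points. By connectedness, it remains in $\Omega$ if it starts there. It therefore suffices to prove existence and uniqueness among curves in $\Omega$.

**2.2. Maximal Solutions.** The only result that we quote is the Cauchy-Lipschitz theorem (see, e.g., Ref. 8).

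**Theorem 2.1.** Let $U\subset H$ be open, let $F:U\to H$ be locally Lipschitz continuous, and let $x_0\in U$. The problem $\dot x=F(x)$, $x(0)=x_0$, has a $\mathscr C^1$ solution $x:[0,T)\to U$, with $0<T\le+\infty$, of which every other forward solution is a restriction. If $T<+\infty$, then $x(t)$ does not converge to a point of $U$ as $t\to T$.

The last assertion holds because the local solution starting from such a limit would prolong $x$ beyond $T$.

## 3. Steepest Descent with Curvature

**3.1. SDC Dynamical System.** By (H1) and (H2), the field $-\lambda\nabla\Phi$ is locally Lipschitz continuous on $\Omega$. Given $x_0\in\Omega$, let $x:[0,T)\to\Omega$ be the maximal solution provided by Theorem 2.1, and put

$$r(t):=|\nabla\Phi(x(t))|>0,\qquad r_0:=r(0).$$

The chain rule gives

$$r\dot r=\langle\nabla\Phi(x),\nabla^2\Phi(x)\dot x\rangle=-\lambda(x)q(x)=-r^2,$$

so that $r(t)=r_0e^{-t}$ on $[0,T)$. Moreover, $\dot x$ is a positive multiple of $-\nabla\Phi(x)$. Hence $-(d/dt)\Phi(x)=r|\dot x|$, and integration yields

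$$\int_0^T r(t)\,|\dot x(t)|\,dt\le\Phi(x_0)-\inf\Phi<+\infty. \tag{3}$$

Suppose that $T<+\infty$. Then $r$ decreases to $\delta:=r_0e^{-T}>0$, so $|\dot x|$ is integrable on $[0,T)$ by (3). As $H$ is complete, $x(t)$ has a limit $z$ when $t\to T$. By continuity, $|\nabla\Phi(z)|=\delta>0$, and (2) gives $z\in\Omega$. This contradicts Theorem 2.1. Hence $T=+\infty$.

The theorem of Alvarez and Cabot is thereby proved.

**Theorem 3.1.** Assume (H1) and (H2). For every $x_0\in\Omega$, the system (SDC) has exactly one solution $x:[0,+\infty)\to H$ with $x(0)=x_0$. This solution is of class $\mathscr C^1$, takes its values in $\Omega$, and satisfies (1) for all $t\ge0$.

**Remark 3.1.** The lower bound on $\Phi$ enters only through (3), and it cannot be omitted. For $\Phi(x)=x+e^x$ on $\Omega=H=\mathbb R$, all the other hypotheses hold. Since $\Phi'>1$, formula (1) forces $T\le\log\Phi'(x_0)$.

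**Remark 3.2.** The facts on (SD) used in Ref. 1 are recalled there for a gradient that is Lipschitz continuous on bounded sets and, as regards the limit $\nabla\Phi(y(s))\to0$, for a bounded trajectory. These conditions are not among (H1) and (H2). For instance, $\Phi(x)=e^x$ gives the unbounded solution $x(t)=x_0-t$ of (SDC). The route through (SD) can be completed by an additional argument, but the proof above needs none.

**3.2. Variants of the SDC System.** Let $\theta:(0,+\infty)\to(0,+\infty)$ be locally Lipschitz continuous, and consider

$$(\mathrm{SDC})^\theta\quad \dot x+\lambda^\theta(x)\nabla\Phi(x)=0,\qquad \lambda^\theta(x):=|\nabla\Phi(x)|\,\theta(|\nabla\Phi(x)|)/q(x).$$

The choice $\theta(u)=u$ gives (SDC). We keep the notation $r(t)$, $r_0$.

**Theorem 3.2.** Assume (H1) and (H2). For every $x_0\in\Omega$, the system $(\mathrm{SDC})^\theta$ has a unique maximal solution $x:[0,T)\to H$ with $x(0)=x_0$. It is of class $\mathscr C^1$ and takes its values in $\Omega$. Furthermore, $\dot r=-\theta(r)$, $r(t)\to0$ as $t\to T$, and

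$$t=\int_{r(t)}^{r_0}\frac{du}{\theta(u)}\quad(0\le t<T),\qquad T=\int_0^{r_0}\frac{du}{\theta(u)}\in(0,+\infty]. \tag{4}$$

**Proof.** The field is locally Lipschitz continuous on $\Omega$, so Theorem 2.1 provides $x$. Now $r\dot r=-\lambda^\theta(x)q(x)=-r\theta(r)$, which gives $\dot r=-\theta(r)$ and the first formula in (4). In particular, $r$ decreases to some $\delta\ge0$, and

$$T=\int_\delta^{r_0}\frac{du}{\theta(u)}.$$

It remains to show that $\delta=0$. If $\delta>0$, this integral is finite. Estimate (3) still holds, because $\lambda^\theta>0$. As before, $x(t)$ then converges to a point $z$ with $|\nabla\Phi(z)|=\delta$. By (2), $z\in\Omega$, contrary to Theorem 2.1. $\square$

**SDC$_\alpha$ System.** For $\alpha>0$, the system $(\mathrm{SDC})_\alpha$ has the stepsize $|\nabla\Phi(x)|^\alpha/q(x)$. The following statement is Theorem 3.2 of Ref. 1.

**Corollary 3.1.** Assume (H1) and (H2), and let $x_0\in\Omega$. Then $(\mathrm{SDC})_\alpha$ has a unique maximal solution $x:[0,T)\to\Omega$ with $x(0)=x_0$. It is of class $\mathscr C^1$, with $(d/dt)r^2=-2r^\alpha$ and $r(t)\to0$ as $t\to T$. In addition:

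(i) if $\alpha>2$, then $T=+\infty$ and $r(t)=[r_0^{2-\alpha}+(\alpha-2)t]^{-1/(\alpha-2)}$;

(ii) if $\alpha=2$, then $T=+\infty$ and $r(t)=r_0e^{-t}$;

(iii) if $\alpha<2$, then $T=r_0^{2-\alpha}/(2-\alpha)$ and $r(t)=[(2-\alpha)(T-t)]^{1/(2-\alpha)}$.

**Proof.** Take $\theta(u)=u^{\alpha-1}$ in Theorem 3.2 and evaluate the integrals in (4). $\square$

**SDPC System.** In the pure curvature system (SDPC), the stepsize is the normal curvature radius

$$\rho(x)=\sqrt{1+|\nabla\Phi(x)|^2}\;|\nabla\Phi(x)|^2/q(x).$$

The next statement is Proposition 3.1 of Ref. 1, where only the decay formula is proved in detail.

**Corollary 3.2.** Assume (H1) and (H2), and let $x_0\in\Omega$. Then (SDPC) has a unique solution $x:[0,+\infty)\to\Omega$ with $x(0)=x_0$, and

$$r(t)=1/\sinh\big(t+\operatorname{argsinh}(1/r_0)\big).$$

**Proof.** Take $\theta(u)=u\sqrt{1+u^2}$. A primitive of $1/\theta$ is $-\operatorname{argsinh}(1/u)$, which tends to $-\infty$ as $u\to0^+$. The result follows from (4). $\square$

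**3.3. Relation with SD.** The original proof also yields the fact that (SDC) runs through the entire steepest descent trajectory (Ref. 1, Remark 3.1). We did not need this fact, but it follows quickly from what precedes.

**Proposition 3.1.** In the setting of Theorem 3.2, the function

$$s(t):=\int_0^t\lambda^\theta(x(\tau))\,d\tau$$

is an increasing $\mathscr C^1$ diffeomorphism of $[0,T)$ onto $[0,+\infty)$. The curve $y:=x\circ s^{-1}$ is the maximal solution of (SD) with $y(0)=x_0$, and $\nabla\Phi(y(\sigma))\to0$ as $\sigma\to+\infty$.

**Proof.** We have $\dot s>0$. Suppose that $s$ is bounded by some $S<+\infty$. Since $|\dot x|=r\dot s\le r_0\dot s$, the curve $x$ has finite length and converges in $H$. Its range is then relatively compact, so $\|\nabla^2\Phi(x(t))\|\le L$ for some constant $L$. Consequently,

$$-\dot r/r=\lambda^\theta(x)q(x)/r^2\le L\dot s,$$

whence $r\ge r_0e^{-LS}$. This is impossible, because $r(t)\to0$. Thus $s$ maps $[0,T)$ onto $[0,+\infty)$. By the chain rule, $y$ solves (SD) on $[0,+\infty)$, so it is the maximal solution. The last assertion restates that $r(t)\to0$. $\square$
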